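\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\regret}{regret}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}

\title{Optimistic Dynamic Regret without the Adaptive Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O\big(\sqrt{(1+P_T)M_T}\big)$ dynamic regret bound of Meng and Liu for optimistic online convex optimization. Here $P_T$ is the path length of the reference sequence, $M_T$ measures the estimation error, and none of $T$, $P_T$, $M_T$ is known in advance. We combine the experts through a chain of scalar gates, each of which runs the same algorithm as the experts: Optimistic Greedy Projection (OGP) with a constant step size. The proof then consists of one inequality for OGP, one telescoping identity and one geometric series. It needs no exponential weights, prior, restarts or adaptive step sizes. The Huber refinement and a subgradient variation bound follow as corollaries. We also show that the original pseudocode needs a small correction, and prove the bound for the corrected original algorithm.
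\end{abstract}

\section{Introduction}

Online Convex Optimization (OCO) is the following game. Let $C$ be a closed convex subset of a real Hilbert space, with diameter $0<\rho<\infty$. In round $t$ the player picks $\overline x_t\in C$. The adversary then reveals a convex loss $\varphi_t$ that has subgradients at every point of $C$, all of norm at most $\varrho$, where $\varrho>0$. For reference strategies $z_1,\dots,z_T\in C$, the dynamic regret and the path length are
\[
\regret(z_1,\dots,z_T)=\sum_{t=1}^T\big(\varphi_t(\overline x_t)-\varphi_t(z_t)\big),
\qquad
P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|.
\]

\citet{zinkevich} bounded this regret by $O\big((1+P_T)\sqrt T\big)$. The algorithm Ader of \citet{ader} reaches the optimal order $\sqrt{(1+P_T)T}$ by running exponential weights over experts with different step sizes. \citet{meng} made both levels of Ader optimistic, so that each receives an arbitrary estimate of its next loss. Their main theorem (the Adaptive Trick theorem of their Section~3) gives, for every $T$ and every reference sequence,
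\begin{equation}\label{goal}
\regret(z_1,\dots,z_T)\le O\Big(\sqrt{(1+P_T)M_T}\Big).
\end{equation}
The term $M_T$, defined in \eqref{MT} below, is a cumulative squared estimation error. The bound has no other dependence on $T$, not even a factor $\log\log T$.

Their proof has four parts: a bound for the experts, which run Optimistic Greedy Projection (OGP); an entropic bound for optimistic exponential weights, which they call ONES; a prior and a grid of step sizes tuned to a frozen value of $M_T$; and a restart scheme, the adaptive trick, that removes the need to know this value. We show that the first part suffices.

The contributions of this paper are the following.
\begin{itemize}
\item We prove \eqref{goal} with an explicit constant, under the same assumptions, with the same inputs and the same formula for $M_T$ (Theorem~\ref{main}). Our algorithm, Chained OGP, replaces ONES and the adaptive trick by copies of OGP on $[0,1]$. It never computes $M_T$.
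\item The same algorithm satisfies the refined bound in terms of $\widetilde M_T$. With implicitly chosen estimates, it also satisfies a subgradient variation bound (Corollaries~\ref{huber} and~\ref{variation}).
\item Some change to the original algorithm is unavoidable, because its pseudocode contains restarts that violate \eqref{goal} (Appendix~\ref{counter}). We remove these restarts and prove \eqref{goal} for the original algorithm as well (Theorem~\ref{original}). Theorem~\ref{main} does not depend on this.
\end{itemize}

The idea is as follows. Gate $i$ decides how much of expert $i$ to mix into the combined advice of the experts with larger step sizes. The player follows expert $j$ if gate $j$ equals $1$ and all gates $i<j$ equal $0$. Every gate starts at $0$, so its regret against $0$ is proportional to its step size, with no inverse term. With step sizes proportional to $2^i$, all the gates $i<j$ together cost only $O(2^jM_T)$, which is the order expert $j$ pays anyway. We can therefore optimize over $j\in\mathbb Z$ after the game, which handles $P_T$ and $M_T$ at once.

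Several ingredients come from earlier work. Chains of two-way combinations appear in \citet{kapralov} and \citet{daniely}. The closest construction is that of \citet{sogd}, who chain gradient descent experts with different step sizes using the Discounted-Normal-Predictor. Comparing all learners but one with zero is the device of \citet{cutkosky19}; see \citet{cutkosky20} and \citet{jacobsen} for related uses in dynamic regret. \citet{chen} give each expert its own learning rate at the upper level, by means of a weighted entropy and correction terms. Our observation is that plain OGP, started at zero with geometric constant step sizes, is enough for the links of the chain.

\section{Optimistic Greedy Projection}

Let $K$ be a nonempty closed convex set of diameter $\Delta<\infty$ in a real Hilbert space, and let $\Pi_K$ be the projection onto $K$. OGP with step size $\eta>0$ starts in some round $s$ from a point $\widetilde u_s\in K$. In round $t\ge s$ it receives an estimate $\widehat g_t$, outputs $u_t$, and then receives the feedback $g_t$:
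\[
u_t=\Pi_K(\widetilde u_t-\eta\widehat g_t),\qquad
\widetilde u_{t+1}=\Pi_K(\widetilde u_t-\eta g_t).
\]
The next lemma is the only regret inequality behind Theorem~\ref{main}.

\begin{lemma}\label{ogp}
For arbitrary vectors $g_t,\widehat g_t$ and all $z_s,\dots,z_T\in K$,
\[
\sum_{t=s}^T\ip{g_t}{u_t-z_t}
\le\frac1{2\eta}\Big(\|\widetilde u_s-z_s\|^2+2\Delta\sum_{t=s+1}^T\|z_t-z_{t-1}\|\Big)
+\frac\eta2\sum_{t=s}^T\|g_t-\widehat g_t\|^2 .
\]
\end{lemma}

\begin{remark}
The lemma is standard \citep{chiang,rakhlin,jadbabaie,meng}, and Appendix~\ref{pf-ogp} proves it in full. We do not replace $\|\widetilde u_s-z_s\|$ by $\Delta$, because we need the first term to vanish when the reference stays at the starting point.
\end{remark}

\section{Dynamic Regret}\label{dr}

In this section we define Chained OGP, split its regret into regrets of single OGP instances, and bound their estimation errors by $M_T$.

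\subsection*{Step 1: Allocation of Experts and Gates}

For each $i\in\mathbb Z$, two copies of OGP start in round $s_i=2^{|i|}$ and run forever:
\begin{itemize}
\item \emph{expert $i$} runs on $C$ from any point, with step size $\eta_i=2^i\rho/\varrho$, and outputs $x_t(i)$;
\item \emph{gate $i$} runs on $[0,1]$ from the point $0$, with step size $\theta_i=2^i/(2\rho\varrho)$, and outputs $a_t(i)$.
\end{itemize}
The indices active in round $t$ are thus $-n,\dots,n$, where $n=\lfloor\log_2t\rfloor$. Within a round, vectors and sums range over the active indices. We write $1_i$ for the $i$-th unit vector and $\ip{w}{\bx_t}=\sum_iw(i)x_t(i)$.

As in \citet{meng}, the player receives an estimate $\widehat x_t^*(i)$ of each expert's subgradient and an estimate $\widehat\ell_t$ of the vector of linearized losses. These are arbitrary subject to $\|\widehat x_t^*(i)\|\le\varrho$ and $\|\widehat\ell_t\|_\infty\le\rho\varrho$. Algorithm~\ref{alg} describes one round.

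\begin{algorithm}[ht]
\caption{Chained OGP, round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE Give each active expert $i$ the estimate $\widehat x_t^*(i)$ and get $x_t(i)$
\STATE Receive $\widehat\ell_t$ and set $w_t^{n+1}=1_n$
\FOR{$i=n,n-1,\dots,-n$}
\STATE Set $d_t^i=1_i-w_t^{i+1}$
\STATE Give gate $i$ the estimate $\widehat b_t(i)=\ip{\widehat\ell_t}{d_t^i}$ and get $a_t(i)$
\STATE Set $w_t^i=w_t^{i+1}+a_t(i)\,d_t^i$
\ENDFOR
\STATE Play $\overline x_t=\ip{w_t}{\bx_t}$, where $w_t=w_t^{-n}$, and observe $\varphi_t$
\STATE Take $\overline x_t^*\in\partial\varphi_t(\overline x_t)$ and set $\ell_t(i)=\ip{\overline x_t^*}{x_t(i)}$
\STATE Feed $x_t^*(i)\in\partial\varphi_t(x_t(i))$ to expert $i$, and $b_t(i)=\ip{\ell_t}{d_t^i}$ to gate $i$
\end{algorithmic}
\end{algorithm}

Each $w_t^i$ is a convex combination of $w_t^{i+1}$ and $1_i$, hence a probability vector. In particular $\overline x_t\in C$ and $\|d_t^i\|_1\le2$.

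\subsection*{Step 2: Decomposition of the Regret}

Fix $j\in\mathbb Z$. If $t\ge s_j$, the recursion for $w_t^i$ telescopes to
\[
w_t-1_j=\sum_{i<j}a_t(i)\,d_t^i+\big(a_t(j)-1\big)d_t^j .
\]
Convexity gives $\varphi_t(\overline x_t)-\varphi_t(x_t(j))\le\ip{\ell_t}{w_t-1_j}$. Using convexity again at $x_t(j)$, we get
\begin{equation}\label{late}
\varphi_t(\overline x_t)-\varphi_t(z_t)
\le\sum_{i<j}b_t(i)a_t(i)+b_t(j)\big(a_t(j)-1\big)+\ip{x_t^*(j)}{x_t(j)-z_t}.
\end{equation}
If $t<s_j$, then $w_t-\sum_{i<j}a_t(i)d_t^i$ equals $w_t$ when $j<-n$ and $1_n$ when $j>n$. Accordingly, let $y\in C$ be $\overline x_t$ or $x_t(n)$. Then
\begin{equation}\label{early}
\varphi_t(\overline x_t)-\varphi_t(z_t)
\le\ip{\overline x_t^*}{\overline x_t-y}+\ip{\overline x_t^*}{y-z_t}
\le\sum_{i<j}b_t(i)a_t(i)+\rho\varrho .
\end{equation}

\subsection*{Step 3: Match of the Estimation Errors}

The characteristic term of \citet{meng} is
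\begin{equation}\label{MT}
M_T=4+\max\bigg\{\frac1{\rho^2\varrho^2}\sum_{t<T}\|\ell_t-\widehat\ell_t\|_\infty^2,\ \
\max_i\frac1{\varrho^2}\sum_{t<T}\|x_t^*(i)-\widehat x_t^*(i)\|^2\bigg\},
\end{equation}
where the second sum is over the rounds in which expert $i$ is active. For every $i$,
\begin{equation}\label{errors}
\sum_{t=s_i}^T\|x_t^*(i)-\widehat x_t^*(i)\|^2\le\varrho^2M_T,
\qquad
\sum_{t=s_i}^T\big|b_t(i)-\widehat b_t(i)\big|^2\le4\rho^2\varrho^2M_T .
\end{equation}
Indeed, $|b_t(i)-\widehat b_t(i)|\le2\|\ell_t-\widehat\ell_t\|_\infty$, so the maximum in \eqref{MT} covers the rounds $t<T$. The constant $4$ covers round $T$, because $\|x_T^*(i)-\widehat x_T^*(i)\|\le2\varrho$, $|\widehat b_T(i)|\le2\rho\varrho$ and $|b_T(i)|\le\rho\varrho$. The last bound holds since $b_T(i)$ is the inner product of $\overline x_T^*$ with a difference of two points of $C$.

Applying Lemma~\ref{ogp} to each term of the decomposition yields the main result (Appendix~\ref{pf-main}).

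\begin{theorem}\label{main}
For every $T\ge1$ and all $z_1,\dots,z_T\in C$, Chained OGP satisfies
\[
\regret(z_1,\dots,z_T)\le8\varrho\sqrt{\rho(\rho+2P_T)M_T}.
\]
\end{theorem}

\begin{remark}
Here, as in \citet{meng}, $M_T$ is evaluated on the algorithm's own experts. Suppose that $0\in C$, the losses $\varphi_t=\ip{g_t}{\cdot}$ are linear, and all estimates come from one vector: $\widehat x_t^*(i)=\widehat g_t$ and $\widehat\ell_t(i)=\ip{\widehat g_t}{x_t(i)}$. Then $M_T=4+\varrho^{-2}\sum_{t<T}\|g_t-\widehat g_t\|^2$ for both algorithms.
\end{remark}

\section{Dynamic Regret without Auxiliary Strategies}

For $\sigma,\delta\ge0$, let $h_\sigma(\delta)=\delta^2-(\delta-\sigma)_+^2$, which is twice the Huber penalty. Define $\widetilde M_T\le M_T$ by replacing the two summands in \eqref{MT} with
\[
h_{\|\ell_t\|_\infty}\big(\|\ell_t-\widehat\ell_t\|_\infty\big)
\qquad\text{and}\qquad
h_{\|x_t^*(i)\|}\big(\|x_t^*(i)-\widehat x_t^*(i)\|\big).
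\]
\citet{meng} obtain this term through the auxiliary strategies of \citet{flaspohler}, and retune their algorithm to monitor it. Chained OGP needs neither step.

\begin{corollary}\label{huber}
Chained OGP satisfies $\regret(z_1,\dots,z_T)\le12\varrho\sqrt{\rho(\rho+2P_T)\widetilde M_T}$.
\end{corollary}

\section{Dynamic Regret in Subgradient Variation Type}

Suppose now that before round $t$ the player receives a convex estimated loss $\widehat\varphi_t$, whose gradient on $C$ is Lipschitz continuous and has norm at most $\varrho$. The true losses may still be nonsmooth. The subgradient variation term is
\[
V_T=4+\varrho^{-2}\sum_{t<T}v_t^2,
\qquad
v_t=\sup_{x\in C}\ \sup_{g\in\partial\varphi_t(x)}\|g-\nabla\widehat\varphi_t(x)\|.
\]

\begin{corollary}\label{variation}
The estimates in each round $t$ can be chosen from $\widehat\varphi_t$ and the past so that Chained OGP satisfies $\regret(z_1,\dots,z_T)\le8\varrho\sqrt{\rho(\rho+2P_T)V_T}$.
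\end{corollary}

\begin{remark}
The corresponding bound of \citet{meng} adds a nonnegative movement term to $V_T$. Corollary~\ref{variation} avoids that term at a computational price: our estimates solve fixed-point equations, whereas theirs are explicit gradients. Implicit optimistic steps are a known device; see \citet{jacobsen}.
\end{remark}

\section{Dynamic Regret with the Adaptive Trick}\label{orig}

We now return to the original algorithm, ONES-OGP with adaptive trick. In round $t$, put $m=m_t=\lfloor\log_4M_t\rfloor$ and $n=n_t=\lfloor\log_4(2t-1)\rfloor$. Experts $i=0,\dots,n$ run OGP with $\eta_i=2^{i-m}\rho/\varrho$. The player plays $\ip{w_t}{\bx_t}$, where ONES produces the probability vectors
\[
w_t(i)\propto\widetilde w_t(i)\,e^{-\theta\widehat\ell_t(i)},\qquad
\widetilde w_{t+1}(i)\propto\widetilde w_t(i)\,e^{-\theta\ell_t(i)},\qquad
\theta=\frac{c\,2^{-m}}{\rho\varrho},
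\]
for a constant $c>0$. The prior is $\pi_i/S_n$, where $\pi_i=(i+2)^{-\alpha}$, $S_n=\sum_{i=0}^n\pi_i$, and $\alpha$ is large enough that $S_n\le1$ for all $n$. Whenever $m$ changes, the experts restart and $\widetilde w_t$ is reset to the prior.

Algorithm~1 of \citet{meng} also restarts whenever $n$ changes, but their proof counts only the changes of $m$. With these extra resets of the weights, \eqref{goal} is false (Appendix~\ref{counter}). We correct the algorithm as follows. When only $n$ changes, the old experts keep running, their weights $\widetilde w_t(i)$ are multiplied by $S_{n-1}/S_n$, and the new expert enters with weight $\pi_n/S_n$.

\begin{theorem}\label{original}
With this correction, ONES-OGP with adaptive trick satisfies
\[
\regret(z_1,\dots,z_T)\le4\Big(4+\frac\alpha c+2c\Big)\varrho\sqrt{\rho(\rho+2P_T)M_T}
\]
for every $T\ge1$ and all $z_1,\dots,z_T\in C$.
\end{theorem}

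\section{Comparisons}

The complete proof of Theorem~\ref{main} consists of Steps~2 and~3 and Appendices~\ref{pf-ogp} and~\ref{pf-main}. Its only external input is the characterization of the projection onto a convex set. The table shows what replaces each part of the original argument.

\begin{center}
\begin{tabular}{lll}
\hline
Task & \citet{meng} & Theorem~\ref{main}\\
\hline
Bounding one expert & OGP inequality & Lemma~\ref{ogp}\\
Combining the experts & ONES, strong convexity of entropy & Lemma~\ref{ogp} again\\
Avoiding $\log\log T$ & nonuniform prior, grid tied to $M_T$ & $\sum_{i<j}2^i=2^j$\\
Unknown $M_T$ & monitoring and restarts & choice of $j$ in the proof\\
Unknown $T$ & restarts (need correction) & trivial bound before round $2^{|j|}$\\
\hline
\end{tabular}
\end{center}

The later proofs of related bounds that we know also analyze the combining algorithm separately from the experts. \citet{sword} use optimistic exponential weights with a known horizon, and \citet{yu} simplify the passage from that optimistic bound to gradient variation while using it as a black box. \citet{unconstrained} give an anytime ensemble with time-varying step sizes. These bounds contain a term linear in $P_T$ and treat $\log\log T$ as a constant, so as stated they do not imply \eqref{goal}. Without optimism, \citet{gokcesu} obtain a bound in terms of squared gradient norms with no logarithmic factor. Also without optimism, \citet[Appendix~A.3]{pedramfar} activate experts late, as we do, and combine adaptive step sizes with AdaHedge.

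Some of these methods adapt to an unknown gradient bound. Like ONES-OGP, Chained OGP is given $\rho$ and $\varrho$. It runs $2\lfloor\log_2t\rfloor+1$ experts, about four times as many as ONES-OGP.

\section{Conclusions and Future Work}

The bound $O\big(\sqrt{(1+P_T)M_T}\big)$ follows from the constant step size analysis of OGP alone, once the experts are joined by gates that start at zero. It would be interesting to know whether the chain attains the bound of Corollary~\ref{variation} with explicit estimates and an equally short proof.

\appendix

\section{Proof of Lemma~\ref{ogp}}\label{pf-ogp}

The point $q=\Pi_K(x)$ is characterized by $q\in K$ and $\ip{x-q}{z-q}\le0$ for all $z\in K$ \citep[Theorem~5.2]{brezis}. For $x=y-\eta g$, this reads
\[
2\eta\ip{g}{q-z}\le\|y-z\|^2-\|q-z\|^2-\|y-q\|^2 .
\]

\begin{proof}
Apply this to the two projections of round $t$, and use $2\ip ab\le\|a\|^2+\|b\|^2$ for the third line:
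\begin{align}
2\eta\ip{g_t}{\widetilde u_{t+1}-z_t}&\le\|\widetilde u_t-z_t\|^2-\|\widetilde u_{t+1}-z_t\|^2-\|\widetilde u_t-\widetilde u_{t+1}\|^2,\label{first}\\
2\eta\ip{\widehat g_t}{u_t-\widetilde u_{t+1}}&\le\|\widetilde u_t-\widetilde u_{t+1}\|^2-\|u_t-\widetilde u_{t+1}\|^2,\notag\\
2\eta\ip{g_t-\widehat g_t}{u_t-\widetilde u_{t+1}}&\le\eta^2\|g_t-\widehat g_t\|^2+\|u_t-\widetilde u_{t+1}\|^2.\notag
\end{align}
The three lines add up to
\begin{equation}\label{onestep}
2\eta\ip{g_t}{u_t-z_t}\le\|\widetilde u_t-z_t\|^2-\|\widetilde u_{t+1}-z_t\|^2+\eta^2\|g_t-\widehat g_t\|^2 .
\end{equation}
Sum over $t$, using $\|\widetilde u_t-z_t\|^2-\|\widetilde u_t-z_{t-1}\|^2\le2\Delta\|z_t-z_{t-1}\|$ for $t>s$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pf-main}

\begin{proof}
Let $p=1+2P_T/\rho$ and fix $j\in\mathbb Z$. Apply Lemma~\ref{ogp} and \eqref{errors} to each gate $i<j$ with reference $0$, to gate $j$ with reference $1$, and to expert $j$ with references $z_t$:
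\begin{align*}
\sum_{t=s_i}^Tb_t(i)a_t(i)&\le\rho\varrho\,2^iM_T,\\
\sum_{t=s_j}^Tb_t(j)\big(a_t(j)-1\big)&\le\rho\varrho\big(2^{-j}+2^jM_T\big),\\
\sum_{t=s_j}^T\ip{x_t^*(j)}{x_t(j)-z_t}&\le\frac{\rho\varrho}2\big(2^{-j}p+2^jM_T\big).
\end{align*}
These bounds also hold when the sums are empty. Now add \eqref{late} and \eqref{early} over $t\le T$. Fewer than $2^{|j|}$ rounds use \eqref{early}, and $\sum_{i<j}2^i=2^j$. Hence
\[
\frac{\regret(z_1,\dots,z_T)}{\rho\varrho}
\le2^{|j|}+2^{-j}\Big(1+\frac p2\Big)+\frac52\,2^jM_T
\le3\big(2^{-j}p+2^jM_T\big),
\]
where we used $2^{|j|}\le2^{-j}+2^j$, $p\ge1$ and $M_T\ge4$. Choose $j$ so that $r=2^j\sqrt{M_T/p}$ lies in $(1/2,1]$. The right side is then $3(r+1/r)\sqrt{pM_T}\le8\sqrt{pM_T}$.
\end{proof}

\section{Proof of Corollary~\ref{huber}}

\begin{proof}
Projections are nonexpansive, so $\|u_t-\widetilde u_{t+1}\|\le\eta\|g_t-\widehat g_t\|$, and therefore
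\[
2\eta\ip{g_t}{u_t-\widetilde u_{t+1}}\le2\eta^2\|g_t\|\,\|g_t-\widehat g_t\|.
\]
Adding this to \eqref{first} gives \eqref{onestep} with $2\|g_t\|\|g_t-\widehat g_t\|$ in place of $\|g_t-\widehat g_t\|^2$. Thus Lemma~\ref{ogp} holds with each squared error replaced by $\psi(\|g_t\|,\|g_t-\widehat g_t\|)$, where $\psi(\sigma,\delta)=\min\{\delta^2,2\sigma\delta\}$.

We have $\psi(\sigma,\delta)\le2h_\sigma(\delta)$, because $h_\sigma(\delta)=\delta^2$ for $\delta\le\sigma$ and $h_\sigma(\delta)=2\sigma\delta-\sigma^2\ge\sigma\delta$ otherwise. Since $\psi$ is nondecreasing in both arguments and homogeneous of degree two,
\[
\psi\big(|b_t(i)|,|b_t(i)-\widehat b_t(i)|\big)\le4\psi\big(\|\ell_t\|_\infty,\|\ell_t-\widehat\ell_t\|_\infty\big).
\]
Treating round $T$ as before, we see that the new error sums satisfy \eqref{errors} with $2\widetilde M_T$ in place of $M_T$. Appendix~\ref{pf-main} now gives the claim with the constant $8\sqrt2<12$.
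\end{proof}

\section{Proof of Corollary~\ref{variation}}

We use Brouwer's theorem: every continuous map from a finite-dimensional simplex to itself has a fixed point.

\begin{proof}
Translate so that $0\in C$, which leaves the regret, $P_T$ and $V_T$ unchanged. Then $\|x\|\le\rho$ on $C$. By Theorem~\ref{main}, it is enough to arrange that $M_T\le V_T$.

Let $\widetilde x_t(i)$ be the current state of expert $i$. Let $q$ minimize the continuous, strongly convex function $\widehat\varphi_t+\|\cdot-\widetilde x_t(i)\|^2/(2\eta_i)$ over $C$. Its optimality condition is $q=\Pi_C\big(\widetilde x_t(i)-\eta_i\nabla\widehat\varphi_t(q)\big)$. The estimate $\widehat x_t^*(i)=\nabla\widehat\varphi_t(q)$ therefore gives $x_t(i)=q$ and $\|x_t^*(i)-\widehat x_t^*(i)\|\le v_t$.

For a probability vector $w$, define $\widehat\ell^{\,w}(i)=\ip{\nabla\widehat\varphi_t(\ip w{\bx_t})}{x_t(i)}$, so that $\|\widehat\ell^{\,w}\|_\infty\le\rho\varrho$. The weight vector that Algorithm~\ref{alg} computes from $\widehat\ell^{\,w}$ is a continuous function of $w$. Take a fixed point $w$ and set $\widehat\ell_t=\widehat\ell^{\,w}$. Then $\ell_t(i)-\widehat\ell_t(i)=\ip{\overline x_t^*-\nabla\widehat\varphi_t(\overline x_t)}{x_t(i)}$, so $\|\ell_t-\widehat\ell_t\|_\infty\le\rho v_t$. Hence $M_T\le V_T$.
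\end{proof}

\section{A Counterexample}\label{counter}

We show that \eqref{goal} fails for the algorithm of Section~\ref{orig} if $\widetilde w_t$ is reset to the prior whenever $n$ changes. It does not matter whether the experts are also reset.

Let $C=[0,1]$ and $\rho=\varrho=1$. Call a maximal run of rounds with the same $n$ an epoch. At the start of an epoch, choose $z\in\{0,1\}$ at distance at least $1/2$ from the state of expert $0$. Throughout the epoch use $z_t=z$ and $\varphi_t(x)=(\frac12-z)x$, so that $\varphi_t(x)-\varphi_t(z)=\frac12|x-z|\ge0$ on $C$. Let all estimates be exact. Then $M_t=4$, $m=1$, $\eta_0=1/2$ and $\theta=c/2$ in every round.

In the first round of an epoch, expert $0$ moves by $1/4$, so $|x_t(0)-z|\ge1/4$. The entries of $\widehat\ell_t$ differ by at most $1/2$, so $w_t(0)\ge2^{-\alpha}e^{-\theta/2}$. The regret of this round is
\[
\frac12\sum_iw_t(i)\,|x_t(i)-z|\ge2^{-\alpha-3}e^{-\theta/2}.
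\]
After $N$ epochs the regret is $\Omega(N)$. On the other hand, $P_T\le N-1$, so $\sqrt{(1+P_T)M_T}\le2\sqrt N$.

\section{Proof of Theorem~\ref{original}}

We use the lemma of \citet{hoeffding}: if a random variable $X$ takes values in an interval of length $2\delta$, then $\ln\mathbb Ee^{\theta X}\le\theta\,\mathbb EX+\theta^2\delta^2/2$.

\begin{proof}
Let $p=1+2P_T/\rho$, $J=\lfloor\log_4p\rfloor$ and $j_t=\min\{J,n_t\}$. Both $j_t$ and $m_t$ are nondecreasing, so the nonempty sets $I=\{t\le T:j_t=i,\ m_t=m\}$ partition the rounds into intervals. Fix one of them, with last round $\tau$. Then
\[
M_\tau<4^{m+1},\qquad 1+2P_\tau/\rho\le\min\{p,2\tau-1\}<4^{i+1}.
\]
Expert $i$ runs without a restart on $I$, and its squared errors there sum to at most $\varrho^2M_\tau$. Lemma~\ref{ogp} gives
\begin{equation}\label{block}
\sum_{t\in I}\big(\varphi_t(x_t(i))-\varphi_t(z_t)\big)
\le\frac{\rho^24^{i+1}}{2\eta_i}+\frac{\eta_i\varrho^24^{m+1}}2=4\rho\varrho\,2^{i+m}.
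\end{equation}

Let $2\delta_t$ be the difference between the largest and smallest entries of $\ell_t-\widehat\ell_t$. Then $\delta_t\le\|\ell_t-\widehat\ell_t\|_\infty$ and $\delta_t\le2\rho\varrho$, so $\sum_{t\in I}\delta_t^2\le\rho^2\varrho^2M_\tau$. Since $\widetilde w_t(k)\propto w_t(k)e^{\theta\widehat\ell_t(k)}$, Hoeffding's lemma and Jensen's inequality give
\[
\ln\ip{\widetilde w_t}{e^{-\theta\ell_t}}
=\ln\ip{w_t}{e^{\theta(\widehat\ell_t-\ell_t)}}-\ln\ip{w_t}{e^{\theta\widehat\ell_t}}
\le-\theta\ip{w_t}{\ell_t}+\frac{\theta^2\delta_t^2}2,
\]
where exponentials are taken entrywise. So the ONES update of round $t$ adds at least $\theta\ip{\ell_t}{w_t-1_i}-\theta^2\delta_t^2/2$ to the potential $\ln\big(S_n\widetilde w(i)\big)$.

This potential is never positive, and it is unchanged when a later expert enters. At the beginning of $I$ it equals $\ln\pi_i$, because either the weights have just been set to the prior or expert $i$ has just entered. Therefore
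\[
\sum_{t\in I}\big(\varphi_t(\overline x_t)-\varphi_t(x_t(i))\big)
\le\sum_{t\in I}\ip{\ell_t}{w_t-1_i}
\le\frac{\alpha\ln(i+2)}\theta+\frac\theta2\rho^2\varrho^24^{m+1}
\le\Big(\frac\alpha c+2c\Big)\rho\varrho\,2^{i+m},
\]
using $\ln(i+2)\le2^i$. Add \eqref{block} and sum over $0\le i\le J$ and $1\le m\le m_T$. The claim follows from $\sum_{i,m}2^{i+m}\le4\cdot2^{J+m_T}\le4\sqrt{pM_T}$.
\end{proof}

\end{document}
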